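# Exact Comparisons of Positive-Unlabeled and Positive-Negative Learning from Contaminated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary classifier can be trained from any two of three samples: *positive* (P), *negative* (N) and *unlabeled* (U). Existing comparisons of these choices treat the samples as clean. We ask which samples should be used when an adversary may delete and add points in each of them, with separate budgets. For all budgets and every noise level, we determine the smallest risk that any learner can guarantee from large samples, including the constant. We attain it by a nonlinear extension of unbiased risk minimization. For separable classes, the optimal PN, PU and NU risks have closed forms. If points are only added, the best two samples are as good as all three, and with clean U data the PN risk is exactly the geometric mean of the PU and NU risks. If points are deleted or replaced, three samples can beat every pair. When replacements are rare compared with the noise, the best of the three classical risk minimizers is optimal to first order among all learners.

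## 1 Introduction

*Positive-unlabeled* (PU) learning replaces the negative sample of supervised learning by an unlabeled one [1, 2, 3]. Niu et al. [4] studied when this exchange is profitable. They bounded the estimation errors of the PN, PU and NU risk minimizers by a common multiple of

$$W_{\rm pn}=e_++e_-,\qquad W_{\rm pu}=2e_++e_{\rm u},\qquad W_{\rm nu}=2e_-+e_{\rm u}.\tag{1}$$

Here $e_+=\pi/\sqrt{n_+}$, $e_-=(1-\pi)/\sqrt{n_-}$ and $e_{\rm u}=1/\sqrt{n_{\rm u}}$, where $\pi$ is the class prior and the $n_s$ are the sample sizes. With unlimited U data, either the PU bound or the NU bound is below the PN bound, ties aside.

A sample can also be unreliable, and then enlarging it does not help. Unclicked search results, for instance, remain doubtful negative examples however many are collected. If all three samples are large but contaminated to different degrees, which should be used, and what risk can be reached? We answer this question with matching upper and lower bounds.

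**Problem settings.** Let $p_+$ and $p_-$ be the class-conditional distributions, and let $p_{\rm u}=\pi p_++(1-\pi)p_-$ with $\pi\in(0,1)$ known. Put $\pi_+=\pi$, $\pi_-=1-\pi$, $\pi_{\rm u}=1$ and $\mu_s=\pi_sp_s$. For $s\in\{+,-,{\rm u}\}$, a clean sample of size $n_s$ is drawn independently from $p_s$, and each point is given mass $\pi_s/n_s$.

An adversary sees all three samples. From sample $s$ it *deletes* points of total mass at most $d_s$, and it *adds* arbitrary points of total mass at most $a_s$. We speak of *replacement* when $d_s=a_s=e_s$ for every $s$, so that a fraction $e_s/\pi_s$ of the sample may be exchanged. A sample is *clean* if $d_s=a_s=0$.

A classifier is a function $f$ with values in $[0,1]$, and its risk is

$$R(f)=\mu_+(1-f)+\mu_-(f),$$

where $\mu(f)=\int f\,d\mu$. This is the scaled ramp risk of the decision function $2f-1$, as used in [4]. It is also the error of predicting $+1$ with probability $f(x)$. The learner is given the budgets, a class $\mathcal H$ of classifiers, and a *noise level* $r\ge\inf_{h\in\mathcal H}R(h)$. Its output need not belong to $\mathcal H$. We call the case $r=0$ *separable*.

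**Contributions.** We introduce a family of risk minimizers that contains those of [4]. We prove that this family attains the minimax risk for every $r$, all six budgets, and every choice of two or three samples. The resulting comparisons are as follows.

- *Separable case.* Up to the trivial level $\min\{\pi,1-\pi\}$, the optimal PN and PU risks are
$$d_++d_-+\sqrt{a_+a_-}\qquad\text{and}\qquad d_++d_{\rm u}+\tfrac12\Big(a_++\sqrt{a_+^2+4a_+a_{\rm u}}\Big).$$
Without deletions, a third sample never improves on the best two. Under replacement, U data improve on PN learning exactly when their contamination rate is below the prior-weighted rate of the labeled data.
- *Noisy case.* Under replacement with clean U data, PU or NU learning is optimal at every noise level. For budgets small relative to $r$, the optimal excess risk is, to first order, twice the smallest quantity in (1).

The closest earlier work concerns labeled data with a single noise rate $\eta$. Kearns and Li [5] studied maliciously added examples, and Bshouty et al. [6] studied replaced ones. Cesa-Bianchi et al. [7] showed that randomized predictions reduce the error. Blanc [8] obtained the optimal errors for VC classes: $\eta/(2(1-\eta))$ for malicious noise, $3\eta/2$ for replacement, and $\eta$ for replacement with a known marginal. Our use of randomized predictions follows [7, 8]. Their three constants are the maxima of our separable formulas over the ways of dividing one budget between the classes.

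To our knowledge, the optimal risk has not been determined for separate budgets, for a missing class, or for contaminated U data. Combinations of the PN, PU and NU estimators were studied for clean data in [9, 10].

**Organization.** Section 2 constructs the learners. Section 3 states their optimality and the comparisons, and Section 4 gives numerical examples. The remaining proofs are in Appendix A.

## 2 Rewriting the risk around a mixture

The estimators of [3, 4] exploit $\mu_{\rm u}=\mu_++\mu_-$ by giving each sample a constant weight. We let the weights depend on the current prediction.

A *weighting* is a triple $w=(w_+,w_-,w_{\rm u})$ of Lipschitz functions on $[0,1]$ such that

$$\sigma:=w_++w_{\rm u}\ge0,\qquad \tau:=-w_--w_{\rm u}\ge0,\qquad (1-t)\sigma(t)+t\tau(t)=1.\tag{2}$$

Its *link* is $\psi(t)=t\tau(t)\in[0,1]$.

**Lemma 1.** *For any two classifiers $m$ and $h$,*

$$R(\psi\circ m)=\mu_+\big(\sigma(m)(1-h)\big)+\mu_-\big(\tau(m)h\big)+\sum\nolimits_s\mu_s\big(w_s(m)(h-m)\big).\tag{3}$$

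*Proof.* The last sum equals $\mu_+(\sigma(m)(h-m))-\mu_-(\tau(m)(h-m))$. Hence the right-hand side is $\mu_+(\sigma(m)(1-m))+\mu_-(\tau(m)m)$, which is $R(\psi\circ m)$ by (2). ∎

The first two terms of (3) are small when $h$ has small risk. The last term is minus a directional derivative, so it can be controlled by optimization. Let $\tilde\mu_s$ be the empirical measure of the contaminated sample, with mass $\pi_s/n_s$ per point, and define

$$\widehat L(m)=-\sum\nolimits_s\tilde\mu_s\Big(\int_0^{m(\cdot)}w_s(t)\,dt\Big).$$

The learner finds a mixture $\hat m\in\operatorname{conv}\mathcal H$ that is *$\xi$-stationary* for $\widehat L$, meaning that

$$\sum\nolimits_s\tilde\mu_s\big(w_s(\hat m)(h-\hat m)\big)\le\xi\qquad\text{for all }h\in\mathcal H.\tag{4}$$

It outputs $\hat f=\psi\circ\hat m$. Any minimizer of $\widehat L$ over $\operatorname{conv}\mathcal H$ satisfies (4) with $\xi=0$.

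The sensitivity of this learner is described by its *prices*

$$K=\max_t\max\{\sigma(t),\tau(t)\},\qquad D_s=\max_{t,h}w_s(t)(h-t),\qquad A_s=\max_{t,h}w_s(t)(t-h),$$

where $t$ and $h$ range over $[0,1]$. Write $\lambda=(K,(D_s,A_s)_s)$ and $\beta=(r,(d_s,a_s)_s)$. The *cost* of the weighting is

$$\lambda\cdot\beta=Kr+\sum\nolimits_s(D_sd_s+A_sa_s).$$

Let $V$ be the infimum of the cost over all weightings. Let $V_{\rm pn}$, $V_{\rm pu}$ and $V_{\rm nu}$ be the infima with $w_{\rm u}=0$, $w_-=0$ and $w_+=0$, respectively. We write $V_S$ for any of these four values, where $S$ is the set of samples used.

**On the choice of weighting.** The constant weightings $(1,-1,0)$, $(2,0,-1)$ and $(0,-2,1)$ have $\psi(t)=t$ and give the PN, PU and NU risk minimizers of [4]. Their prices are $K=1$ and $D_s=A_s=|w_s|$.

Two nonconstant weightings will turn out to be optimal for separable classes. For PN learning and $\kappa>0$, take $w_{\rm u}=0$ and

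$$w_+=\frac{1-t}{Z},\qquad w_-=-\frac{\kappa t}{Z},\qquad Z=(1-t)^2+\kappa t^2.\tag{5}$$

Since $Z\ge2\sqrt\kappa\,t(1-t)$, with equality at one point, the prices are $D_\pm=1$, $A_+=1/(2\sqrt\kappa)$ and $A_-=\sqrt\kappa/2$. For $\kappa=1$, the link is the square rule of [7], and $K=(1+\sqrt2)/2$.

For PU learning and $\gamma\in(0,1)$, put $A=(1+\gamma)^2/(4\gamma)>1$ and $o=t/(1-t)$. Let $\psi=0$ for $o\le A$ and $\psi=(o-A)/(o-1)$ for $o>A$. Take $w_-=0$ and

$$w_+=\frac{1-\psi}{1-t}+\frac{\psi}{t},\qquad w_{\rm u}=-\frac{\psi}{t},\tag{6}$$

extended continuously to the endpoints. These functions are Lipschitz, and

$$(1-t)w_+=1-\psi+\psi/o\le1,\qquad tw_+=\min\{o,A\},\qquad -(1-t)w_{\rm u}=\psi/o\le\gamma.$$

The last inequality holds because $\gamma o(o-1)-(o-A)=\gamma\big(o-\frac{1+\gamma}{2\gamma}\big)^2$. Thus $D_+,D_{\rm u}\le1$, $A_+\le A$ and $A_{\rm u}\le\gamma$.

## 3 Theoretical comparisons based on minimax risks

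We assume that the Rademacher complexities of $\mathcal H$ satisfy

$$\mathfrak R_{n,p_s}(\mathcal H)\le C_{\mathcal H}/\sqrt n\qquad\text{for all }n\text{ and }s.\tag{7}$$

For $\mathcal H=\{\ell(g(\cdot),-1):g\in\mathcal G\}$ with a symmetric Lipschitz loss $\ell$ valued in $[0,1]$, this follows from the assumption on $\mathcal G$ in [4]. It also holds for every VC class of binary classifiers.

### 3.1 Risk bounds

Let $\Lambda_s$ be the sum of $\max|w_s|$ and the Lipschitz constant of $w_s$.

**Theorem 2.** *Assume (7), and fix a weighting and $h^*\in\mathcal H$. With probability at least $1-\delta$ over the clean samples, every permitted contamination and every $\hat m$ satisfying (4) give*

$$R(\hat f)\le KR(h^*)+\sum_s(D_sd_s+A_sa_s)+\xi+\Big(2C_{\mathcal H}+\sqrt{2\ln(3/\delta)}\Big)\sum_s\frac{\pi_s\Lambda_s}{\sqrt{n_s}}.$$

*For $\xi>0$, such an $\hat m$ is reached after at most $4\Lambda^2/\xi^2$ updates, where $\Lambda=\sum_s\Lambda_s\tilde\mu_s(1)$. Each update is one cost-sensitive empirical risk minimization over $\mathcal H$.*

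Our main result is that no other learner improves on the best weighting.

**Theorem 3 (Exact minimax risk).** *Fix $\pi$, $\beta$ and a set $S$ of two or three samples. Let $V^*=\min\{V_S,\pi,1-\pi\}$. For every $\varepsilon>0$, the following hold once all sample sizes are large enough.*

*(a) Under (7), some learner using the samples in $S$ has expected risk at most $V^*+\varepsilon$ for every distribution of noise level $r$ and every adversary.*

*(b) There is a fixed binary class of VC dimension at most four on which every learner using the samples in $S$ has expected risk at least $V^*-\varepsilon$, for some distribution of noise level $r$ and some adversary.*

*(c) If all $d_s$ and $a_s$ are positive, the lower bound also holds for the scaled ramp loss and hyperplanes in $\mathbb R^3$ with bounded inputs and normals. The bound on the normals may depend on $\varepsilon$, $\pi$ and $\beta$.*

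Below the trivial level, comparing the values $V_S$ therefore compares the best possible learners.

### 3.2 Comparisons for separable classes

**Theorem 4 (Two samples).** *If $r=0$, then*

$$\begin{aligned}
V_{\rm pn}&=d_++d_-+\sqrt{a_+a_-},\\
V_{\rm pu}&=d_++d_{\rm u}+\tfrac12\Big(a_++\sqrt{a_+^2+4a_+a_{\rm u}}\Big),\\
V_{\rm nu}&=d_-+d_{\rm u}+\tfrac12\Big(a_-+\sqrt{a_-^2+4a_-a_{\rm u}}\Big).
\end{aligned}$$

Suppose that nothing is deleted and $a_+>0$. Then PU learning beats PN learning if and only if

$$\sqrt{a_+a_-}+a_{\rm u}<a_-.\tag{8}$$

This is more demanding than the condition $a_++a_{\rm u}<a_-$ suggested by (1). If the U data are also clean, then $V_{\rm pu}=a_+$ and $V_{\rm nu}=a_-$, so

$$V_{\rm pu}V_{\rm nu}=V_{\rm pn}^2.$$

In [4], the advantage of PU or NU learning comes from two ratios of terms in upper bounds whose product is one. Here the optimal risks themselves obey that relation.

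**Theorem 5 (Three samples).** *Let $r=0$.*

*(a) If nothing is deleted, then $V=\min\{V_{\rm pn},V_{\rm pu},V_{\rm nu}\}$.*

*(b) If nothing is added, then $V=\min\{V_{\rm pn},V_{\rm pu},V_{\rm nu},(d_++d_-+d_{\rm u})/2\}$.*

*(c) Under replacement with $e_+,e_->0$, we have $V<V_{\rm pn}$ if and only if $e_{\rm u}<e_++e_-$.*

*(d) Under replacement with $e_+=e_-=e$ and $0<e_{\rm u}<2e$,*

$$V=2e+e_{\rm u}-\frac{e_{\rm u}^2}{4e}<\min\{V_{\rm pn},V_{\rm pu},V_{\rm nu}\}.$$

In terms of the replaced fractions $\eta_s=e_s/\pi_s$, the condition in (c) reads $\eta_{\rm u}<\pi\eta_++(1-\pi)\eta_-$.

### 3.3 Comparisons for noisy classes

Define $F(r,b)=\frac12\big(r+b+\sqrt{r^2+6rb+b^2}\big)$.

**Theorem 6.** *(a) Suppose the U data are clean. For every $r\ge0$,*

$$V_{\rm pu}=F(r,d_++a_+),\qquad V_{\rm nu}=F(r,d_-+a_-).$$

*If $r=0$, or under replacement, then $V=\min\{V_{\rm pu},V_{\rm nu}\}$. Under replacement, moreover, $V_{\rm pn}\ge V+|e_+-e_-|$.*

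*(b) Under replacement with arbitrary $e_{\rm u}$, let $W$ be the smallest of the three expressions in (1). If $0<W\le r$, then*

$$r+2W-4W^2/r\le V\le r+2W.$$

*The same statement holds for each of the pairs $(V_{\rm pn},W_{\rm pn})$, $(V_{\rm pu},W_{\rm pu})$ and $(V_{\rm nu},W_{\rm nu})$.*

By (a), under replacement with clean U data, the labeled sample with the larger budget can be discarded at no loss. By (b), when the budgets are small relative to the noise, the selection rule of [4] is optimal to first order, even against learners that use all three samples.

The advantage of PU or NU learning does not extend to every kind of contamination. Take clean U data, no deletions, and $r=a_+=a_-=e>0$. Then $V_{\rm pu}=V_{\rm nu}=(1+\sqrt2)e$, whereas (5) with $\kappa=1$ gives $V_{\rm pn}\le(3+\sqrt2)e/2$. Here PN learning beats both.

### 3.4 Remarks

Theorems 3–6 rest on a dual description of $V_S$. A *block* consists of numbers

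$$t\in[0,1],\qquad z_+\in[0,1-t],\qquad z_-\in[-t,0],\qquad z_{\rm u}=z_++z_-,$$

together with $x_s,y_s\ge0$ for $s\in S$ such that

$$-tx_s-(1-t)y_s\le z_s\le(1-t)x_s+ty_s.\tag{9}$$

Its *consumption* is the vector $c=(1-z_++z_-,(x_s,y_s)_{s\in S})$. From now on, $\beta$ and $\lambda$ are also restricted to $S$.

A block describes a region that holds one unit of mass from each class, and of which the target labels an unknown fraction $t$ positive. The number $z_s$ measures the correlation of sample $s$ with the target. Condition (9) says that deleting $x_s$ and adding $y_s$ can erase this correlation. The first coordinate of $c$ is the target's risk in the region.

A *packing* is a finite list of blocks with weights $v_j>0$ and $\sum_jv_jc_j\le\beta$ coordinatewise. Its *size* is $\sum_jv_j$.

**Lemma 7.** *$V_S$ is the maximum size of a packing.*

The constant weightings can be far from optimal. Suppose $\mathcal H$ consists of a perfect binary classifier and a second one that errs only at a negative point of mass slightly below $a_+$. Adding P data at that point makes the classical PN minimizer choose the second classifier, at a risk of almost $a_+$. Yet $V_{\rm pn}=0$ when the other budgets vanish.

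## 4 Numerical illustration

Table 1 evaluates Theorems 4 and 5. Its last column is the smallest cost among the three constant weightings.

**Table 1.** Optimal risks for $r=0$ and $\pi=1/2$. Budgets and risks are in percent.

| Contamination | Budgets (P, N, U) | PN | PU | NU | All three | Constant weights |
|---|---|---|---|---|---|---|
| addition | 1, 10, 2 | 3.16 | 2.00 | 11.71 | 2.00 | 4 |
| addition | 1, 10, 8 | 3.16 | 3.37 | 15.25 | 3.16 | 10 |
| deletion | 5, 5, 5 | 10 | 10 | 10 | 7.5 | 10 |
| replacement | 4, 4, 2 | 12 | 11.46 | 11.46 | 9.75 | 16 |

In the second row, the expressions in (1) favor PU learning, but (8) fails and PN learning is better. In the last two rows, every pair of samples is suboptimal.

## 5 Conclusions

We determined the minimax risk of learning from contaminated P, N and U data, for all deletion and addition budgets and all noise levels. It is attained by fitting a mixture with prediction-dependent weights and applying a link. The statement concerns large samples, and the remainder is $O_p(\sum_sn_s^{-1/2})$ whenever the infimum defining $V_S$ is attained. The budgets are needed only to choose the weighting, since Theorem 2 holds for each weighting under all budgets.

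## A Proofs

### A.1 Proof of Theorem 2

Let $\hat\mu_s$ be the clean empirical measure, and put $\phi_{s,m}=w_s(m)(h^*-m)$. For each $x$, the map $t\mapsto w_s(t)(h^*(x)-t)$ is $\Lambda_s$-Lipschitz and bounded in absolute value by $\Lambda_s$.

Composition with $\Lambda_s$-Lipschitz maps, which may depend on the point, multiplies Rademacher complexity by at most $\Lambda_s$ [11]. Taking a convex hull does not change it. Hence $\{\phi_{s,m}:m\in\operatorname{conv}\mathcal H\}$ has complexity at most $\Lambda_sC_{\mathcal H}/\sqrt{n_s}$.

For a class with values in an interval of length $L$, the supremum of expectation minus empirical mean is at most $2\mathfrak R_n+L\sqrt{\ln(1/\delta')/(2n)}$ with probability at least $1-\delta'$ [12]. Taking $\delta'=\delta/3$, we obtain, for all $s$ and $m$ simultaneously,

$$\mu_s(\phi_{s,m})\le\hat\mu_s(\phi_{s,m})+\frac{\pi_s\Lambda_s}{\sqrt{n_s}}\Big(2C_{\mathcal H}+\sqrt{2\ln(3/\delta)}\Big).$$

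Since $-A_s\le\phi_{s,m}\le D_s$ everywhere, every contamination satisfies

$$\hat\mu_s(\phi_{s,m})\le\tilde\mu_s(\phi_{s,m})+D_sd_s+A_sa_s.$$

Apply (3) with $m=\hat m$ and $h=h^*$. Its first two terms sum to at most $KR(h^*)$. The last two displays and (4) bound the remaining term, which proves the risk bound.

For the computation we use the Frank–Wolfe argument of [13]. If $h$ violates (4) at $m$, then $\xi<\Lambda$. The update $m\leftarrow m+(\xi/\Lambda)(h-m)$ lowers $\widehat L$ by at least

$$\frac{\xi^2}{\Lambda}-\frac\Lambda2\Big(\frac\xi\Lambda\Big)^2=\frac{\xi^2}{2\Lambda}.$$

As $|\widehat L|\le\Lambda$, there are at most $4\Lambda^2/\xi^2$ updates. The left-hand side of (4) is affine in the values of $h$ on the data, so maximizing it is a cost-sensitive empirical risk minimization. ∎

### A.2 Proof of Lemma 7

Given nonnegative prices, with $D_s=A_s=0$ for $s\notin S$, let $I_s(t)$ be the set of $w\in\mathbb R$ with $-A_s\le w(h-t)\le D_s$ for all $h\in[0,1]$. Then $I_s(t)=[-l_s,u_s]$, where

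$$u_s=\min\Big\{\frac{D_s}{1-t},\frac{A_s}{t}\Big\},\qquad l_s=\min\Big\{\frac{D_s}{t},\frac{A_s}{1-t}\Big\}.$$

Fractions with zero denominator are read as $\infty$. Both $u_s$ and $l_s$ are at most $D_s+A_s$. Considering the two signs of $z_s$ gives

$$\max_{w\in I_s(t)}wz_s=\min\{D_sx_s+A_sy_s:\ x_s,y_s\ge0\text{ satisfy (9)}\}.\tag{10}$$

**Packings have size at most $V_S$.** For any weighting and any block, $\sum_sw_sz_s=\sigma z_+-\tau z_-$. Hence, by (2) and (10),

$$1=\sigma(1-t-z_+)+\tau(t+z_-)+\sum\nolimits_sw_sz_s\le\lambda\cdot c.$$

Summing over a packing gives $\sum_jv_j\le\lambda\cdot\beta$.

**Separation.** For the converse we may assume $V_S>0$. Let $\mathcal C$ be the set of vectors that dominate the consumption of some block. It is closed, because the blocks whose consumption is below a given vector form a compact set.

Its convex hull is closed too. Write the terms of a convergent sequence as convex combinations of eight points of $\mathcal C$, and pass to a subsequence on which the coefficients converge. The points with positive limiting coefficients are bounded, so they converge along a further subsequence. The other terms are nonnegative. Thus the limit dominates a point of $\operatorname{conv}\mathcal C$ and belongs to $\operatorname{conv}\mathcal C$.

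It suffices to show that $\beta/V_S\in\operatorname{conv}\mathcal C$. Suppose not. Strict separation gives a vector $\lambda$, which is nonnegative because $\mathcal C$ is upward closed. After scaling,

$$\lambda\cdot c\ge1\ \text{ for every block},\qquad \lambda\cdot\beta<V_S.$$

We construct weightings whose prices exceed $\lambda$ by arbitrarily little. This contradicts the definition of $V_S$.

**Weights at a fixed $t$.** By (10),

$$\min_{z_+,z_-}\ \max_{w\in\prod_sI_s(t)}\ \big\{K(1-z_++z_-)+\sigma z_+-\tau z_-\big\}\ge1.$$

Both sets are compact and convex, and the expression is affine in each argument. The minimax theorem gives $w\in\prod_sI_s(t)$ with $(1-t)\min\{K,\sigma\}+t\min\{K,\tau\}\ge1$. Truncating at $K$, we obtain numbers $\sigma,\tau\le K$ with $(1-t)\sigma+t\tau\ge1$ and

$$\sigma\le u_++u_{\rm u},\qquad\tau\le l_-+l_{\rm u},\qquad\sigma+\tau\le u_++l_-.\tag{11}$$

At $t=1/2$, this shows that

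$$\min\{D_+,A_+\}+\min\{D_-,A_-\}\ge1.\tag{12}$$

If $\tau<0$, then $(1-t)\sigma\ge1$, and we replace $(\sigma,\tau)$ by $(1/(1-t),0)$. The bound by $K$ and the first two inequalities of (11) persist. The third also holds:

- for $t\ge1/2$, the old pair gives $(1-t)(u_++l_-)\ge(1-t)\sigma+t\tau\ge1$;
- for $t<1/2$, the quantity $(1-t)(u_++l_-)$ is at least the left-hand side of (12).

The case $\sigma<0$ is symmetric. Scaling down if necessary, we now have (11) with $0\le\sigma,\tau\le K$ and $(1-t)\sigma+t\tau=1$.

The intervals $[\sigma-u_+,\sigma]$, $[-\tau,l_--\tau]$ and $[-l_{\rm u},u_{\rm u}]$ intersect pairwise, so they have a common point $w_{\rm u}$. Put $w_+=\sigma-w_{\rm u}$ and $w_-=-\tau-w_{\rm u}$. Then $w_s\in I_s(t)$ for every $s$, and (2) holds at $t$.

**Interpolation.** Choose such weights at $t=0,1/M,\dots,1$ and interpolate linearly. The weights are bounded independently of $M$. Thus, uniformly in $t$ and $h$, we have $0\le\sigma,\tau\le K$,

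$$-A_s-O(1/M)\le w_s(t)(h-t)\le D_s+O(1/M),$$

and $(1-t)\sigma(t)+t\tau(t)=1+O(1/M)$. Dividing the weights by this last function gives a weighting that vanishes outside $S$. Its cost is at most $\lambda\cdot\beta+O(1/M)$, which is below $V_S$ for large $M$. ∎

### A.3 Proof of Theorem 3

Part (a) follows from Theorem 2, with a nearly optimal weighting, a nearly optimal $h^*$, and small $\xi$ and $\delta$. The two constant classifiers have risks $\pi$ and $1-\pi$.

**The class in (b).** Let $\mathbb T=\mathbb R/\mathbb Z$. The input space is $[0,1]\times\mathbb T$ together with two points $x^+$ and $x^-$. For $0\le t<1$ let $J_t=[0,t]\subset\mathbb T$, and let $J_1=\mathbb T\setminus\{0\}$. For $\varphi\in\mathbb T$, define

$$h_\varphi(t,\omega)=\mathbf 1\{\omega-\varphi\in J_t\},\qquad h_\varphi(x^+)=1,\qquad h_\varphi(x^-)=0.$$

Any $N$ inputs divide the circle of parameters into at most $4N$ points and open arcs on which their labels are constant. So the VC dimension is at most four.

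**The distributions.** Fix $0<v<V^*$; if $V^*=0$ there is nothing to prove. Put $\zeta=v/V_S<1$. Lemma 7 gives blocks of total weight $v$ and total consumption at most $\zeta\beta$.

For a block with parameter $t$, let $Q$ be the uniform distribution on $\{t\}\times\mathbb T$. Let $Q_1$ and $Q_0$ be uniform on its subsets $\{h_\varphi=1\}$ and $\{h_\varphi=0\}$, where a singleton carries a point mass. Then $Q=tQ_1+(1-t)Q_0$. Per unit weight, the block contributes the probability measure

$$Q+z_\pm(Q_1-Q_0)$$

to $\mu_\pm$. It therefore contributes $2Q+z_{\rm u}(Q_1-Q_0)$ to $\mu_{\rm u}$, and $1-z_++z_-$ to $R(h_\varphi)$.

Place the remaining masses $\pi-v$ and $1-\pi-v$ at $x^+$ and $x^-$. The class prior is then $\pi$, and $R(h_\varphi)\le r$. For uniform $\varphi$, both $Q_0$ and $Q_1$ average to $Q$. Hence every fixed classifier $f$ satisfies

$$\mathbb E_\varphi R(f)\ge v.\tag{13}$$

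**Erasing $\varphi$.** Consider a block and $s\in S$.

- If $z_s>0$, decrease $x_s$ and $y_s$ until $z_s=(1-t)x_s+ty_s$. Since $z_s\le1-t$, we have $x_s\le1$. Subtract $x_sQ_1$ and add $y_sQ_0$.
- If $z_s<0$, decrease them until $-z_s=tx_s+(1-t)y_s$. Again $x_s\le1$. Subtract $x_sQ_0$ and add $y_sQ_1$.
- If $z_s=0$, make no change.

In the first two cases, $z_s(Q_1-Q_0)$ becomes $(y_s-x_s)Q$. In all cases, the block's contribution becomes a nonnegative multiple of $Q$. Summing over the blocks and the two extra points gives a measure $\nu_s$ that does not depend on $\varphi$. The positive parts of $\mu_s-\nu_s$ and $\nu_s-\mu_s$ have masses at most $\zeta d_s$ and $\zeta a_s$.

**The adversary.** If $d_s=a_s=0$, then $\mu_s=\nu_s$, and the sample is left alone. Otherwise, choose $\theta$ close to one, with $\theta<1$ if $a_s=0$ and $\theta>1$ if $d_s=0$. The *target sample* consists of $\tilde n_s=\lfloor\theta n_s\nu_s(1)/\pi_s\rfloor$ independent draws from the normalization of $\nu_s$. It is empty if $\nu_s=0$.

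Both sampling distributions are mixtures with the normalization of $\mu_s\wedge\nu_s$ as one component. Let $N$ and $\tilde N$ count the clean and target draws from that component. Couple the samples so that $\min\{N,\tilde N\}$ of these draws coincide. The adversary draws the target sample conditionally on the clean one and makes the required changes.

By the law of large numbers, the deleted and added masses exceed $\zeta d_s$ and $\zeta a_s$ by at most $O(|1-\theta|)+o_p(1)$. Positive budgets are thus respected with probability tending to one. If $a_s=0$, then $\tilde n_s=\tilde N\le N$ with probability tending to one, and nothing is added. If $d_s=0$, then likewise $n_s=N\le\tilde N$, and nothing is deleted.

When a budget would be exceeded, the adversary does nothing. By rotational symmetry, the probability of this event does not depend on $\varphi$. The target samples are independent of $\varphi$, so (13) shows that any learner has expected risk at least $v-o(1)$ on average over $\varphi$. This proves (b).

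**Hyperplanes.** For (c), move each $t$ to a nearby rational $t'\in(0,1)$. Define $z'_\pm$ by

$$1-t'-z_+'=\min\{1-t-z_+,\,1-t'\},\qquad t'+z'_-=\min\{t+z_-,\,t'\}.$$

The risk coordinate does not increase, and $z'_\pm\to z_\pm$ as $t'\to t$. A small increase of $x_s$ and $y_s$ restores (9). The positive budgets absorb it, with a slightly larger $\zeta<1$.

Let $M$ be a common denominator. Repeat the construction with $\mathbb Z_M$ in place of $\mathbb T$ and $J_{j/M}=\{0,\dots,j-1\}$. Let $\alpha$ be one $M$-th of a full turn, and embed the point $(j/M,i)$ as

$$(\cos\omega,\ \sin\omega,\ -\cos(j\alpha/2)),\qquad\omega=\big(i-(j-1)/2\big)\alpha.$$

Embed $x^\pm$ as $(0,0,\pm1)$. The normal $(\cos\varphi\alpha,\sin\varphi\alpha,1)$ realizes $h_\varphi$ with a positive margin on this finite set. After scaling the normal, its ramp risk equals $R(h_\varphi)$. ∎

### A.4 Proof of Theorem 4

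When $r=0$, a packing contains only blocks with $z_+=1-t$ and $z_-=-t$. Put $\rho=(1-t)/t\in[0,\infty]$ and $\bar\rho=\max\{\rho,1/\rho\}$. For each sample, either finite entry in its row below suffices for (9).

| Sample | Deletion alone | Addition alone |
|---|---|---|
| P | $1$ | $\rho$ |
| N | $1$ | $1/\rho$ |
| U | $1-1/\bar\rho$ | $\bar\rho-1$ |

By (10), the least price of satisfying (9) is the price of the cheaper finite entry. Blocks of weight zero are omitted below.

**PN.** The weighting (5) costs $d_++d_-+a_+/(2\sqrt\kappa)+a_-\sqrt\kappa/2$. The infimum over $\kappa$ is the stated value. A packing of that size uses:

- $\rho=\infty$ with weight $d_+$, deleting from P;
- $\rho=0$ with weight $d_-$, deleting from N;
- $\rho=\sqrt{a_+/a_-}$ with weight $\sqrt{a_+a_-}$, adding to both.

**PU.** Put $v=\frac12\big(a_++\sqrt{a_+^2+4a_+a_{\rm u}}\big)$, so that $v\ge a_+$ and $v^2=a_+(v+a_{\rm u})$. The weighting (6) costs at most

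$$d_++d_{\rm u}+\frac{a_+}2+\frac{a_+}{4\gamma}+\gamma\Big(\frac{a_+}4+a_{\rm u}\Big).$$

The infimum over $\gamma\in(0,1)$ is $d_++d_{\rm u}+v$. A packing of that size uses:

- $\rho=1$ with weight $d_+$, deleting from P;
- $\rho=0$ with weight $d_{\rm u}$, deleting from U;
- $\rho=a_+/v$ with weight $v$, adding $a_+$ to P and $v^2/a_+-v=a_{\rm u}$ to U.

The NU formula follows by exchanging the classes. ∎

### A.5 Proof of Theorem 5

By definition, $V$ is at most each two-sample value.

**(a)** By symmetry, assume $a_+\le a_-$. The case $a_+=0$ is immediate. Otherwise, put $v=\min\{V_{\rm pn},V_{\rm pu}\}\ge a_+$. The block with $\rho=a_+/v$ and weight $v$ adds $a_+$ to P, $v^2/a_+\le a_-$ to N, and $v^2/a_+-v\le a_{\rm u}$ to U. Hence $V\ge v$.

**(b)** Without additions, each block deletes at least one unit from each of at least two samples. So $V\le(d_++d_-+d_{\rm u})/2$.

The blocks $\rho=1,\infty,0$ need exactly one unit from each of (P, N), (P, U) and (N, U), respectively. If no budget exceeds the sum of the other two, give these blocks the weights

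$$\frac{d_++d_--d_{\rm u}}2,\qquad\frac{d_++d_{\rm u}-d_-}2,\qquad\frac{d_-+d_{\rm u}-d_+}2.$$

Otherwise, pair each of the two smaller budgets with the largest. Either packing attains the stated minimum.

**(c)** Extending the PN packing of Appendix A.4 to U requires deletions $e_++e_-$ and additions at most $\max\{e_+,e_-\}$. Thus $V=V_{\rm pn}$ if $e_{\rm u}\ge e_++e_-$.

Conversely, suppose $V=V_{\rm pn}$, and take a maximum packing for the three samples. The weighting (5) with $\kappa=e_+/e_-$ has cost $V_{\rm pn}$, with $D_\pm=1$ and $4A_+A_-=1$. Equality must therefore hold in

$$\sum\nolimits_jv_j\le\sum\nolimits_jv_j\,\lambda\cdot c_j\le\lambda\cdot\beta.$$

So every block has price exactly one, and the deletion budgets of P and N are exhausted.

For $0<\rho<\infty$, the P and N parts of a block cost at least $\min\{1,A_+\rho\}$ and $\min\{1,A_-/\rho\}$. Both are positive, and their sum is at least one. Hence both are below one and both are attained. Addition is then strictly cheaper than deletion, which forces $x_+=x_-=0$.

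For $\rho\in\{0,\infty\}$, we have $x_++x_-\le1\le x_{\rm u}$. Summing over the packing gives $e_++e_-\le e_{\rm u}$.

**(d)** Put $q=1-e_{\rm u}/(2e)\in(0,1)$. The claimed value is $e(3-q^2)$. A packing of that size uses:

- $\rho=0$ with weight $e(1-q)$, deleting from N and U;
- $\rho=q$ with weight $eq$, deleting from N and adding to P and U;
- the images of these two blocks under exchange of the classes;
- $\rho=1$ with weight $e(1-q^2)$, adding to P and N.

For the upper bound, take

$$A_\pm=\tfrac12,\qquad A_{\rm u}=\tfrac12q^2,\qquad D_{\rm u}=q-\tfrac12q^2\le\tfrac12,\qquad D_\pm=1-D_{\rm u}.$$

These prices give $\lambda\cdot\beta=e(3-q^2)$, so it remains to show that each block of zero risk costs at least one. By symmetry, let $\rho\le1$. At $\rho=0$, the price is at least $D_-+D_{\rm u}=1$.

For $\rho>0$, the P part costs at least $\rho/2$. If addition is the cheaper option for N, the total is at least $\rho/2+1/(2\rho)\ge1$. Otherwise the N part costs at least $1-D_{\rm u}$. The P and U parts then supply the rest, because

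$$\frac\rho2+(1-\rho)D_{\rm u}\ge D_{\rm u},\qquad\frac\rho2+\Big(\frac1\rho-1\Big)\frac{q^2}2\ge q-\frac{q^2}2=D_{\rm u}.$$

The strict inequality in (d) follows from $V_{\rm pn}=3e$ and $V_{\rm pu}=V_{\rm nu}\ge2e+e_{\rm u}$. ∎

### A.6 Proof of Theorem 6

**(a)** Put $b=d_++a_+$. Clean U data force $z_{\rm u}=0$ in every block, so $z_+=-z_-=z\le\min\{t,1-t\}$. The risk coordinate is $1-2z$, and (9) gives $x_++y_+\ge z/(1-z)$.

For a packing of size $v>0$, let $\bar z$ be the weighted mean of $z$. By Jensen's inequality,

$$r\ge v(1-2\bar z),\qquad b\ge v\bar z/(1-\bar z).$$

Hence $\bar z\le b/(v+b)$ and $v(v-b)\le r(v+b)$. That is, $v\le F(r,b)$.

Conversely, if $b=0$, a block with $z=0$ and weight $r$ attains this bound. If $b>0$, put $v=F(r,b)\ge b$ and $z=b/(v+b)\le1/2$. Use $t=z$ with weight $vd_+/b$, deleting from P, and $t=1-z$ with weight $va_+/b$, adding to P. Since $z/(1-z)=b/v$, these blocks consume exactly $r$, $d_+$ and $a_+$. This proves the formula for $V_{\rm pu}$, and that for $V_{\rm nu}$ is symmetric.

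Extending this packing to N requires additions $d_+$ and deletions $a_+$. Under replacement with $e_+\le e_-$ both are available, so $V=V_{\rm pu}$. When U is not observed, the unused N deletions pay for a further block of zero risk, with $t=1$ and weight $e_--e_+$. Hence $V_{\rm pn}\ge V+e_--e_+$. The case $e_-\le e_+$ is symmetric.

If $r=0$, the block with $t=1/2$ needs only $x_\pm+y_\pm\ge1$. Thus $V\ge\min\{d_++a_+,\,d_-+a_-\}=\min\{V_{\rm pu},V_{\rm nu}\}$.

**(b)** The constant weightings give the upper bound. For the lower bound, assume by symmetry that $e_+\le e_-$. Put $b_+=e_+$ and $b_-=\min\{e_-,e_++e_{\rm u}\}$. Then $b_++b_-=W$ and $|b_+-b_-|\le e_{\rm u}$.

Let $v$ be the positive root of $v^2=r(v+2W)$, and put $t=2W/(v+2W)$. Since $W\le r$, we have $v\ge2W$ and $t\le1/2$. Take two blocks with parameters $t$ and $1-t$, each of weight $v/2$, and each with $z_\pm=\pm tb_\pm/W$.

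For each sample, (9) is met by deleting $|z_s|/(1-t)$ in one block and adding the same amount in the other. The total amounts of each kind are $b_+$ for P, $b_-$ for N, and $|b_+-b_-|$ for U. The total risk is $v(1-t)=r$. These blocks therefore form a packing, and

$$V\ge v=\tfrac12\Big(r+\sqrt{r^2+8rW}\Big)\ge r+2W-4W^2/r,$$

where we used $\sqrt{1+x}\ge1+x/2-x^2/8$ for $x\ge0$.

For a pair of samples, make the budget of the third so large that $W$ equals the expression in (1) for that pair. The packing just constructed remains a packing when the third sample is omitted. ∎
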